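# Bayesian Networks Characterized by Symmetry and Rational Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Bayesian network models are characterized without reference to graphs or to conditional independence. Suppose that every variable has at least three values. Then a relatively closed set of strictly positive distributions is a Bayesian network model iff it contains all product distributions, is invariant under renaming the values of each variable, and has a maximum likelihood estimator which is a rational function of the data. None of these conditions can be omitted, and three cannot be replaced by two.

For models given by conditional independence or factorization statements, chain graph models among them, the conclusion holds for any numbers of values. Both results rest on a converse of the factorization formula: a product of powers of marginals is a probability distribution for every input only if it is the formula of an acyclic directed graph.

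## 1 INTRODUCTION

Bayesian networks (Pearl 1988) are one of many classes of models for discrete variables. Chain graphs, ancestral graphs and structural imsets all describe more independence structures. Studený (1998), responding to the opinion that Bayesian networks are general enough, examined them within the class of chain graphs. He observed that the factorization formula of a chain graph equivalent to a Bayesian network can be written as a *ratio of marginals*, and suggested that this ratio does not depend on the choice of the graph. Its exponents were later encoded in the standard imset (Studený 2005). Evaluated at the empirical distribution, the same ratio is the maximum likelihood estimate.

Whether anything beyond Bayesian networks admits such a formula can be asked at three levels of generality.

1. Which ratios of marginals always yield a probability distribution?

2. Does any other conditional independence model, graphical or not, have a rational maximum likelihood estimator?

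3. Does any other model at all have one, provided that it allows for independence and gives no special role to particular values of the variables?

The closest earlier result is due to Geiger, Meek and Sturmfels (2006): an undirected graphical model has a rational estimator iff its graph is decomposable. For closed-form estimates in hierarchical log-linear models see (Haberman 1974). Huh (2014), building on (Kapranov 1991), showed that every rational estimator is a product of powers of linear forms, and Duarte, Marigliano and Sturmfels (2021) adapted this to statistical models. Their description covers many models other than Bayesian networks, and it does not say which independence structures occur. Formal ratios of marginals also appear in the theory of compositional models (Jiroušek and Kratochvíl 2015), where the ratio is derived from a given structure.

This paper answers all three questions. Section 2 fixes notation. Section 3 shows that the only normalized ratios of marginals are those of Bayesian networks (Theorem 3.1). Section 4 answers the second question in the negative on every sample space (Theorem 4.1). Section 5 contains the main result, a negative answer to the third question for variables with at least three values (Theorem 5.1). There neither a graph nor any conditional independence is assumed. The proof recovers components, their parents and a component-wise factorization of chain graph type from the estimator alone. Section 6 concludes.

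## 2 BASIC CONCEPTS

Let $N$ be a non-empty finite set of variables. Variable $i$ takes values in a fixed finite set $\mathbf X_i$ with $|\mathbf X_i|\ge 2$. Put $\mathbf X_A=\prod_{i\in A}\mathbf X_i$ and $\mathbf X=\mathbf X_N$. Functions on $\mathbf X_A$ are also regarded as functions on $\mathbf X$, and $\delta_z$ is the indicator of $z\in\mathbf X_A$. Products, powers and logarithms of functions are pointwise.

### 2.1 MODELS

Let $\Omega$ be the set of strictly positive functions on $\mathbf X$, and $\Delta\subset\Omega$ the set of those with sum 1. Distributions are strictly positive unless zeros are explicitly allowed. The marginal of a function $u$ for $A$ is $u^A$, and $P_{A|B}=P^{A\cup B}/P^B$. We write
$$\langle f,u\rangle=\sum_{x\in\mathbf X}f(x)u(x),\qquad (f,g)_P=\langle fg,P\rangle .$$

A *model* is a non-empty subset of $\Delta$ which is closed in $\Delta$. For an acyclic directed graph $D$ over $N$ put
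$$F_D(P)=\prod_{i\in N}P_{i|pa_D(i)} .$$
The set $M_D=F_D(\Delta)=\{P\in\Delta;\ F_D(P)=P\}$ is a *Bayesian network model*.

Let $\Gamma_i$ be the group of all permutations of $\mathbf X_i$, and put $\Gamma_A=\prod_{i\in A}\Gamma_i$, $\Gamma=\Gamma_N$. A model is *symmetric* if it is invariant under $\Gamma$. Only values are permuted here, not variables.

### 2.2 ESTIMATORS

Given a model $M$ and $u\in\Omega$, put
$$L(u)=\max_{Q\in M}\ \langle\log Q,u\rangle .$$
The maximum is attained because the upper level sets in $M$ are compact. The function $L$ is finite and convex on $\Omega$. If $Q$ is a maximizer for $u$, then $\log Q$ is a subgradient of $L$ at $u$. By Gibbs' inequality, every $P\in M$ is the only maximizer for $u=P$.

We say that $M$ has a *rational estimator* if there is a vector $\Phi=(\Phi_x)_{x\in\mathbf X}$ of real rational functions such that $\Phi(P)$ is a maximizer for every $P$ in a dense subset of $\Delta$. We take $\Phi$ homogeneous of degree zero. It is well known that $F_D$ is a rational estimator of $M_D$ (Lauritzen 1996).

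### 2.3 INTERACTIONS

Let $\pi=\prod_i\pi_i$ be a product distribution. Denote by $V_A(\pi)$ the space of functions $f$ on $\mathbf X_A$ with $\sum_{x_i}\pi_i(x_i)f(x)=0$ for every $i\in A$. These spaces are mutually orthogonal with respect to $(\cdot,\cdot)_\pi$, and the functions on $\mathbf X_S$ form the sum of $V_A(\pi)$ over $A\subseteq S$ (Hoeffding 1948).

For uniform $\pi$ we write $V_A$. This is the tensor product of the spaces of zero-sum functions on $\mathbf X_i$, $i\in A$, so it contains a function without zeros. For $g\in V_A$, the marginal $g^S$ is a positive multiple of $g$ if $A\subseteq S$, and vanishes otherwise. The $V_A$ are irreducible and mutually non-isomorphic representations of $\Gamma$. Hence every $\Gamma$-invariant space of functions is a sum of some of them.

For $A\neq\emptyset$, a *pure $A$-interaction* is a distribution $P=\pi\cdot(1+f)$, where $\pi$ is a product distribution and $f\in V_A(\pi)$, $f>-1$. Its marginals are
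$$P^S=\pi^S\cdot(1+f)\ \text{ if } A\subseteq S,\qquad P^S=\pi^S\ \text{ otherwise.}\tag{1}$$

## 3 RATIOS OF MARGINALS

For a real function $c$ on the non-empty subsets of $N$ put
$$F_c(P)=\prod_{S}(P^S)^{c(S)},\qquad \hat c(A)=\sum_{S\supseteq A}c(S).$$
For the formula of a Bayesian network, $\hat c$ is the characteristic imset of Studený, Hemmecke and Lindner (2010). In general, the supports of $c$ and $\hat c$ have the same maximal sets, and the two functions agree on these sets. By (1), a pure $A$-interaction satisfies
$$F_c\big(\pi\cdot(1+f)\big)=(1+f)^{\hat c(A)}\cdot\prod_{i\in N}\pi_i^{\hat c(\{i\})}.\tag{2}$$

THEOREM 3.1 *One has $F_c(P)\in\Delta$ for every $P\in\Delta$ iff $F_c=F_D$ for an acyclic directed graph $D$ over $N$.*

**Proof:** Sufficiency is clear. Suppose that $F_c(P)$ always sums to 1.

*Step 1: $\hat c$ is zero-one valued and equals 1 on singletons.* By (2) with $f=0$, the product over $i$ of the sums $\sum_a\pi_i(a)^{\hat c(\{i\})}$ is always 1. So none of these sums depends on $\pi_i$. A power function with exponent other than 0 and 1 is strictly convex or strictly concave, whence $\hat c(\{i\})\in\{0,1\}$. The corresponding sum is $|\mathbf X_i|$ or 1, so $\hat c(\{i\})=1$ for all $i$. Now take $f\ne0$ in (2). Both $1+f$ and $(1+f)^{\hat c(A)}$ have mean 1 under $\pi$, and the strict Jensen inequality gives $\hat c(A)\in\{0,1\}$. In particular, $c$ is integer valued.

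Let $K_1,\dots,K_k$ be the maximal sets in the support of $c$. Let $d$ be the indicator of the class $\{K_1,\dots,K_k\}$ minus $c$, so that
$$F_c(P)=P^{K_1}\cdots P^{K_k}\cdot F_{-d}(P).$$
The number $\hat d(A)=|\{j;\ A\subseteq K_j\}|-\hat c(A)$ is non-negative, and it is zero if $A$ contains some $K_j$. Let $S_1,\dots,S_m$, $m\ge0$, be the maximal sets in the support of $d$. It follows that $d(S_l)$ is a positive integer and that no $S_l$ contains any $K_j$.

*Step 2: the functions $P\mapsto F_{-d}(P)(x)$, $x\in\mathbf X$, are linearly dependent.* Choose $g_j\in V_{K_j}$ without zeros and replace $P$ by $P+\sum_jt_jg_j$ with small $t_j$. This leaves $F_{-d}(P)$ unchanged and adds a positive multiple of $t_jg_j$ to $P^{K_j}$. Comparing the coefficients of $t_1\cdots t_k$ in $\sum_xF_c(\cdot)(x)=1$, we get
$$\sum_x g_1(x)\cdots g_k(x)\,F_{-d}(P)(x)=0\quad\text{for all }P\in\Delta .$$

*Step 3: the sets $S_l$ do not cover $N$.* Suppose they do. Choose $f_l\in V_{S_l}$ without zeros. Choose $P$ so that, for each $l$, the numbers $P^{S_l}(y)/f_l^{S_l}(y)$, $y\in\mathbf X_{S_l}$, are distinct. This only requires avoiding finitely many hyperplanes. Then
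$$F_{-d}\Big(P+\sum_l\tau_lf_l\Big)(x)=\kappa(x)\prod_{l=1}^m\Big(P^{S_l}(x_{S_l})+\tau_lf_l^{S_l}(x_{S_l})\Big)^{-d(S_l)},$$
where $\kappa(x)>0$ does not depend on the $\tau_l$. As $x_{S_l}$ varies, the $l$-th factor runs through rational functions of $\tau_l$ with distinct poles. These are linearly independent. Hence so are the products indexed by distinct tuples $(x_{S_1},\dots,x_{S_m})$. Since the tuple determines $x$, this contradicts Step 2.

*Step 4.* Take $i$ outside all $S_l$. Then $d$ vanishes on the sets containing $i$. As $\hat c(\{i\})=1$, exactly one $K_j$ contains $i$, and $c$ vanishes on all other sets containing $i$. Thus
$$F_c(P)=P_{i|K_j\setminus\{i\}}\cdot F_{c'}(P^{N\setminus\{i\}})$$
for a function $c'$ on the non-empty subsets of $N\setminus\{i\}$. Summation over $x_i$ shows that $F_{c'}$ always sums to 1. By induction on $|N|$, starting from the empty product, it is the formula of an acyclic directed graph over $N\setminus\{i\}$. Add the node $i$ with parents $K_j\setminus\{i\}$. □

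EXAMPLE 3.1 The ratio from Example 4.1 of (Studený 1998) is
$$\frac{P^{ab}\,P^{bc}\,P^{ad}\,P^{de}\,P^{bdef}\,P^{fg}}{P^a\,P^b\,P^d\,P^f\,P^{bde}} .$$
The sets $K_j$ are $ab,bc,ad,bdef,fg$, and the sets $S_l$ are $a,f,bde$. The variables $c$ and $g$ are not covered, so $P_{c|b}$ or $P_{g|f}$ can be split off. In Kirkwood's ratio $P^{ab}P^{ac}P^{bc}/(P^aP^bP^c)$ the sets $S_l$ cover all variables. Hence that ratio does not always sum to 1.

COROLLARY 3.1 *Let $M$ be any model whose maximized log-likelihood is a linear combination of marginal entropies, that is, $L(P)=\sum_Sc(S)\langle\log P^S,P\rangle$ for all $P\in\Delta$. Then $M$ is a Bayesian network model.*

**Proof:** By homogeneity, $L(u)=\sum_Sc(S)\langle\log(u^S/u^\emptyset),u\rangle$ on $\Omega$. The gradient at $P\in\Delta$ is $\log F_c(P)$, so $F_c(P)$ is the only maximizer for $P$. Thus $M=F_c(\Delta)$, and Theorem 3.1 applies. □

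*Remark* Scores built from imsets and entropies have been proposed for mixed graphs (Andrews et al. 2022, Hu and Evans 2022). By the corollary, the entropy term of such a score can equal the maximized log-likelihood for all data only for a Bayesian network model.

## 4 RATIONAL ESTIMATORS

This section collects general properties of rational estimators and applies them to models defined by factorization statements.

### 4.1 FORM OF THE ESTIMATOR

The first lemma is essentially due to Huh (2014) and Duarte, Marigliano and Sturmfels (2021). We include a proof because we assume optimality only on a dense set.

LEMMA 4.1 *Let $M$ have a rational estimator $\Phi$. Then $\Phi(u)$ is defined and is the only maximizer for every $u\in\Omega$. There are a function $\lambda$ and a uniquely determined finite set $\mathcal H$ of non-zero, mutually non-proportional integer functions on $\mathbf X$ such that*
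$$\nabla L(u)=\log\Phi(u)=\lambda+\sum_{h\in\mathcal H}h\cdot\log|\langle h,u\rangle| .\tag{3}$$
*Each $h\in\mathcal H$ is non-negative or non-positive, and $\sum_{h\in\mathcal H}h=0$.*

**Proof:** Subgradients of a finite convex function on an open set are locally bounded. Since $M$ is closed in $\Delta$, it follows by continuity that $\Phi(u)$ is a maximizer wherever it is defined in $\Omega$. On this open dense set $L(u)=\langle\log\Phi(u),u\rangle$ is smooth and $\nabla L=\log\Phi$. Therefore $\partial_y\log\Phi_x=\partial_x\log\Phi_y$.

Write $\Phi_x=\kappa_x\prod_\varphi\varphi^{h_\varphi(x)}$ with mutually non-proportional irreducible homogeneous polynomials $\varphi$ and $h_\varphi\neq0$. Then
$$\sum_\varphi\big(h_\varphi(x)\,\partial_y\varphi-h_\varphi(y)\,\partial_x\varphi\big)/\varphi=0 .$$
Each $\varphi$ must divide its own numerator, which has lower degree and hence vanishes. So $\nabla\varphi$ is everywhere parallel to $h_\varphi$, and $\varphi$ is a polynomial in $\langle h_\varphi,u\rangle$. Being homogeneous and irreducible, it is a multiple of this linear form.

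If $h_\varphi$ took both signs, the hyperplane $\varphi=0$ would meet $\Omega$ at a point on no other such hyperplane. Near this point $\log\Phi$ would be unbounded. Hence (3) holds on all of $\Omega$, and the maximizer is unique. Homogeneity gives $\sum h=0$, and unique factorization determines $\mathcal H$. □

In particular, $M=\Phi(\Delta)$ and $\Phi\circ\Phi=\Phi$. With $0\log0=0$, continuity shows that every $P$ in the closure of $M$, zeros allowed, satisfies
$$\sum_xP(x)\log P(x)=\langle\lambda,P\rangle+\sum_{h\in\mathcal H}\langle h,P\rangle\log|\langle h,P\rangle| .\tag{4}$$
The Hessian of $L$ is $H(u)=\sum_{h\in\mathcal H}hh^\top/\langle h,u\rangle$. For $P\in M$ let $T_P$ be the range of $H(P)$.

LEMMA 4.2 *Let $P\in M$.*

(a) *The rank of $H(P)$ is the maximal rank of $H$ on $\Omega$, and $H(P)(Pf)=f$ for $f\in T_P$.*

(b) *$T_P$ consists of the derivatives at $\tau=0$ of $\log P_\tau$, where $P_\tau$ is a smooth curve in $M$ with $P_0=P$.*

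(c) *If $\Phi(u)=P$, then $\langle f,u\rangle=0$ for all $f\in T_P$.*

**Proof:** The derivative $\Phi'(u)=\mathrm{diag}(\Phi(u))H(u)$ satisfies $\Phi'(u)=\Phi'(\Phi(u))\Phi'(u)$. So $\Phi'(P)$ is idempotent, which gives the second claim in (a). Its rank equals its trace and is therefore constant on the connected set $M$. The same identity shows that the rank is nowhere larger. For (b), differentiate $\log P_\tau=\log\Phi(P_\tau)$, and conversely use the curves $\Phi(P+\tau v)$. By (b), claim (c) is the first-order condition for a maximum. □

The next lemma is a variant of a classical fact on degenerate Hessians (Hartman and Nirenberg 1959).

LEMMA 4.3 *Let $\ell$ be a smooth function whose Hessian has constant rank near $u$. Let $T$ and $Z$ be the range and the kernel of the Hessian at $u$. Then $\nabla\ell(u+t)=\nabla\ell(u)$ for small $t\in Z$. The Hessian at $u+t$ vanishes on $Z$ and restricts to an invertible operator on $T$, whose inverse is an affine function of $t$.*

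**Proof:** Write points near $u$ as $u+s+t$ with $s\in T$, $t\in Z$, and put $\theta=\nabla_s\ell$, $\psi=\nabla_t\ell$. As $\partial\theta/\partial s$ is invertible, $(\theta,t)$ are local coordinates. The map $(\theta,t)\mapsto(\theta,\psi)$ has rank $\dim T$, so $\psi$ depends on $\theta$ only. The function $\ell^*=\langle\theta,s\rangle-\ell$ has differential $\langle s,d\theta\rangle-\langle\psi(\theta),dt\rangle$. Hence, for fixed $\theta$, it is affine in $t$. So are $s=\nabla_\theta\ell^*$ and $\partial s/\partial\theta=(\partial\theta/\partial s)^{-1}$.

Fix $\theta$ at its value at $u$. Since $\partial\theta/\partial t=0$ at $u$, the affine function $s$ of $t$ vanishes at $t=0$ together with its derivative. It is therefore zero, which means that $\theta$, and with it $\psi$, is constant on the points $u+t$. Consequently the Hessian at $u+t$ vanishes on $Z$. Being symmetric, it maps $T$ to $T$, and there it equals $\partial\theta/\partial s$. □

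### 4.2 FACTORIZATION MODELS

A *factorization statement* is a pair $(S,\mathcal K)$, where $\emptyset\ne S\subseteq N$ and $\mathcal K$ is a class of sets with union $S$. It holds for $P$ if $P^S=\prod_{K\in\mathcal K}\psi_K$ for some positive functions $\psi_K$ on $\mathbf X_K$. A *factorization model* consists of all $P\in\Delta$ satisfying an arbitrary list of such statements.

The independence $A\perp\!\!\!\perp B\,|\,C$ is the statement $(A\cup B\cup C,\{A\cup C,B\cup C\})$. So every conditional independence model is a factorization model, including all four types of chain graph models in (Drton 2009). The same is true of hierarchical log-linear models with all main effects. No smoothness is assumed.

The key observation is that a product of powers of linear forms is determined by its values at pure interactions.

LEMMA 4.4 *Let $R(u)=\kappa\prod_{h\in\mathcal G}\langle h,u\rangle^{n(h)}$, where $\mathcal G$ is a finite set of non-zero, non-negative, mutually non-proportional functions and the $n(h)$ are non-zero integers with sum 0. If $R=1$ at all pure interactions, then $R=1$ identically.*

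**Proof:** It suffices to show that $\mathcal G=\emptyset$. Otherwise $\mathcal G$ has at least two elements, and one of them is not constant. Let $h_A$ denote the component of $h$ in $V_A$. Choose a maximal set $A\neq\emptyset$ such that $h_A\ne0$ for some $h\in\mathcal G$. Substitute
$$u=\prod_{i\in N}p_i+g\cdot\prod_{i\notin A}p_i ,$$
where $p_i$ ranges over the affine space of functions on $\mathbf X_i$ with sum 1, and $g$ ranges over $V_A$. For positive $p_i$ and small $g$ this is a pure $A$-interaction, with $f=g/\prod_{i\in A}p_i$. So $R=1$ holds as an identity of rational functions of $(p,g)$.

Components $h_{A'}$ with $A\not\subseteq A'$ annihilate the second term of $u$, and those with $A'\supsetneq A$ are zero. Thus $\langle h,u\rangle$ becomes the polynomial
$$\tilde h(p,g)=\Big\langle h,\prod_{i\in N}p_i\Big\rangle+\sum_{y\in\mathbf X_A}h_A(y)g(y).$$
Product distributions span $\mathbb R^{\mathbf X}$. Setting $g=0$ therefore shows that the $\tilde h$ are non-zero and mutually non-proportional. If $h_A\ne0$, then $\tilde h$ has degree one, with a constant leading coefficient, in some coordinate of $g$. Hence it is irreducible. If $h_A=0$, then $\tilde h$ does not involve $g$. So a polynomial $\tilde h$ with $h_A\neq 0$ divides none of the others, which contradicts $\kappa\prod\tilde h^{n(h)}=1$. □

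THEOREM 4.1 *A factorization model has a rational estimator iff it is a Bayesian network model.*

**Proof:** Let a factorization model $M$ have a rational estimator $\Phi$. Call a non-empty set $A$ *forbidden* if the list contains a statement $(S,\mathcal K)$ such that $A\subseteq S$ and $A$ lies in no $K\in\mathcal K$. Call it *free* otherwise. Singletons are free. By Möbius inversion there is an integer function $c$ such that $\hat c$ is the indicator of the free sets.

We claim that $\Phi(P)=F_c(P)$ for every pure $A$-interaction $P=\pi\cdot(1+f)$. If $A$ is free, then $P\in M$ by (1), and both sides equal $P$ by (2).

Let $A$ be forbidden by $(S,\mathcal K)$. Then $F_c(P)=\pi\in M$. Take $g\in T_\pi$ and a corresponding curve $P_\tau$ from Lemma 4.2(b). The derivative of $\log P_\tau^S$ at 0 is $g_S=(\pi g)^S/\pi^S$, and it is a sum of functions on the $\mathbf X_K$, $K\in\mathcal K$. The function $f$ depends only on $x_S$ and is orthogonal to all these functions. So $(f,g)_\pi=(f,g_S)_\pi=0$. This shows that $\pi f$ lies in the kernel of $H(\pi)$. By Lemma 4.2(a) the rank of $H$ is constant near $\pi$, and Lemma 4.3 gives $\Phi(\pi+\tau\pi f)=\pi$ for small $\tau$. By rationality this also holds for $\tau=1$, which proves the claim.

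Extend $F_c$ to $\Omega$ as a homogeneous function of degree zero. After proportional factors are collected, Lemma 4.4 applies to each coordinate of $\Phi/F_c$. Hence $\Phi=F_c$. By Theorem 3.1, $\Phi=F_D$ for some $D$, and $M=\Phi(\Delta)=M_D$. The converse was recalled in 2.2. □

*Remark* For maximal ancestral graphs the free sets are the parametrizing sets, and $c$ corresponds to the 'standard' imset of Hu and Evans (2022). Tangent spaces at the uniform distribution were described in terms of the spaces $V_A$ by Evans (2018), for margins of Bayesian networks.

## 5 SYMMETRIC MODELS

In Theorem 4.1 the defining statements told us the estimator at pure interactions. For a model which is merely symmetric, the structure has to be extracted from $\mathcal H$.

### 5.1 ORTHOGONAL BLOCKS

The first step needs no symmetry. For $J\subseteq\mathcal H$ let $W_J$ be the linear span of $J$, and put
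$$E_J(u)=\{f\in W_J;\ \langle f,u\rangle=0\}.$$

PROPOSITION 5.1 *For every model $M$ with a rational estimator, $\mathcal H$ has a partition into sets, called blocks, with the following properties.*

(a) *The functions in each block sum to zero.*

(b) *For $P\in M$, the space $T_P$ is the direct sum of the spaces $E_J(P)$, and these are mutually orthogonal with respect to $(\cdot,\cdot)_P$.*

(c) *Every permutation of $\mathbf X$ which preserves $M$ permutes the blocks.*

**Proof:** For $J\subseteq\mathcal H$ put $H_J(u)=\sum_{h\in J}hh^\top/\langle h,u\rangle$. This is the Hessian of $\sum_{h\in J}\langle h,u\rangle\log|\langle h,u\rangle|$. Let $\rho(J)$ be its maximal rank on $\Omega$. Put
$$e_{h,h'}(u)=h/\langle h,u\rangle-h'/\langle h',u\rangle .$$
Call $u\in\Omega$ *generic* if all the matrices $H_J(u)$, and all their extensions by one column $e_{h,h'}(u)$, have their maximal ranks. Generic points exist because the entries are rational functions.

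Let $J$ have sum zero. Call $h,h'\in J$ equivalent if $e_{h,h'}(u)$ lies in the range of $H_J(u)$ for a generic $u$. This is an equality of two ranks, so it does not depend on the generic point. We claim that every equivalence class $I$ has sum zero and that
$$\sum_I\rho(I)\le\rho(J).\tag{5}$$

Fix a generic $u$, and let $T$ and $Z$ be the range and the kernel of $H_J(u)$. Since $H_J(u)u=\sum_{h\in J}h=0$, we have $u\in Z$. Two elements are equivalent iff their functionals $\langle h,\cdot\rangle/\langle h,u\rangle$ agree on $Z$. These functionals equal 1 at $u$. So there is $t\in Z$ at which they take non-zero values $\beta_I$ that are distinct for distinct classes. Then
$$H_J(u+\tau t)=\sum_I\frac{H_I(u)}{1+\tau\beta_I}.$$
By Lemma 4.3 this operator vanishes on $Z$ for small $\tau$. The poles are distinct, so each $H_I(u)$ vanishes on $Z$ and has its range in $T$. In particular, $\sum_{h\in I}h=H_I(u)u=0$.

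Lemma 4.3 also provides operators $G_0,G_1$ on $T$, with $G_0$ invertible, such that $(G_0+\tau G_1)H_J(u+\tau t)$ is the identity on $T$. Taking the residue at $\tau=-1/\beta_I$ gives $G_0^{-1}G_1H_I(u)=\beta_IH_I(u)$. So the ranges of the $H_I(u)$ lie in distinct eigenspaces of one operator on $T$. This proves (5).

Start from $\mathcal H$, and keep replacing every set by its equivalence classes until nothing changes. The resulting sets are the blocks. They satisfy (a) and $\sum_J\rho(J)\le\rho(\mathcal H)$. A permutation preserving $M$ commutes with $\Phi$ and so preserves $\mathcal H$. As the partition depends on no choices, (c) follows.

A block $J$ is a single equivalence class, and the vectors $e_{h,h'}(u)$ with $h,h'\in J$ span $E_J(u)$. Hence $\dim W_J-1\le\rho(J)$. For $P\in M$, Lemma 4.2(a) now gives
$$\sum_J\dim E_J(P)\le\rho(\mathcal H)=\dim T_P .$$
On the other hand, the range of $H_J(P)$ lies in $E_J(P)$ by (a), so $T_P\subseteq\sum_JE_J(P)$. Therefore equality holds and the sum is direct.

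For $f\in E_J(P)$, Lemma 4.2(a) says that $f=\sum_IH_I(P)(Pf)$, the sum being over all blocks. By directness, the term with $I=J$ is $f$ and the others vanish. Thus for $g\in E_I(P)$ with $I\ne J$,
$$(f,g)_P=\langle Pf,H_I(P)(Pg)\rangle=\langle H_I(P)(Pf),Pg\rangle=0 .\qquad\square$$

### 5.2 COMPONENTS AND THEIR PARENTS

In this subsection we assume that $|\mathbf X_i|\ge3$ for all $i$, and that $M$ is symmetric, contains all product distributions and has a rational estimator.

A *box* is a non-empty set $Y=\prod_iY_i\subseteq\mathbf X$. A box with two points is a *pair*. A box with $Y_i=\mathbf X_i$ and all other $Y_j$ singletons is an *$i$-fibre*. A block $J$ is *active* on $Y$ if the restrictions to $Y$ of the functions in $W_J$ form a space of dimension at least 2.

LEMMA 5.1

(a) *Let $P$ be a product distribution, zeros allowed, and let $I\ne J$ be blocks. Then $\langle fg,P\rangle=0$ for all $f\in E_I(P)$ and $g\in E_J(P)$.*

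(b) *At most $|Y|-1$ blocks are active on a box $Y$.*

(c) *If $J$ is active on $Y$ and $\sigma\in\Gamma$ fixes every point of $Y$, then $\sigma J=J$.*

**Proof:** In (a) we may assume that neither $W_I$ nor $W_J$ vanishes on the support of $P$. Elements of $\mathcal H$ do not change sign, so some $h\in I$ has $\langle h,P\rangle\ne0$. Take strictly positive product distributions $P_n\to P$. The functions $f-h\langle f,P_n\rangle/\langle h,P_n\rangle$ lie in $E_I(P_n)$ and tend to $f$. Treat $g$ likewise and pass to the limit in Proposition 5.1(b).

For (b) and (c), apply (a) to the uniform distribution on $Y$. For each active block $J$, some $f\in W_J$ has a non-zero restriction to $Y$ with sum zero. Such restrictions from distinct blocks are orthogonal, which gives (b). In (c), the function $\sigma f\in W_{\sigma J}$ has the same restriction as $f$. □

LEMMA 5.2 *On every $i$-fibre $Y$ exactly one block $J$ is active. This block is fixed by $\Gamma_i$, and $W_J$ restricts onto $\mathbb R^Y$. Every block is active on some fibre.*

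**Proof:** Consider first a pair, and distributions $P$ concentrated on it. If $J$ is not active on the pair, its elements restrict to multiples $a_h\phi$ of one function $\phi$, where $\sum a_h=0$. The contribution of $J$ to the right side of (4) is then $\langle\phi,P\rangle\sum a_h\log|a_h|$, which is linear in $P$. The left side of (4) is not affine. So some block is active on the pair, and it is unique by Lemma 5.1(b).

Take three points $a,b,c$ of an $i$-fibre $Y$. At most two blocks are active on $\{a,b,c\}$. So two of its pairs, say $\{a,b\}$ and $\{a,c\}$, have the same active block. Exchanging $a$ and $b$ by an element of $\Gamma_i$ shows that $\{a,b\}$ and $\{b,c\}$ also have the same active block. Hence one block $J$ is active on all pairs in $Y$. A block active on $Y$ is active on some pair in $Y$, so $J$ is the only one and is fixed by $\Gamma_i$. The restriction of $W_J$ to $Y$ is $\Gamma_i$-invariant, has dimension at least 2 and contains a function with non-zero sum. Thus it is $\mathbb R^Y$.

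Suppose that a block $J$ is active on no fibre. By Proposition 5.1(a), $\dim W_J\ge2$. Choose points $x,x'$ whose evaluation functionals on $W_J$ are linearly independent and which differ in as few coordinates as possible. Let $Y$ be the smallest box containing them. Any other point of $Y$ is closer to both. Its evaluation functional is therefore a multiple of both functionals, and so is zero. Hence $W_J$ restricts on $Y$ to the span of $\delta_x$ and $\delta_{x'}$.

Pick $i$ with $x_i\ne x_i'$, and let $I\ne J$ be the block active on the $i$-fibre through $x$. Let $P$ be a product distribution with support $Y$. Apply Lemma 5.1(a) to a function in $W_J$ equal to $\delta_x/P(x)-\delta_{x'}/P(x')$ on $Y$. This gives $g(x)=g(x')$ for all $g\in E_I(P)$. So on $W_I$ the functional $g\mapsto g(x)-g(x')$ is a multiple of $\langle\cdot,P\rangle$. If it were non-zero, all the functionals $\langle\cdot,P\rangle$ would be proportional on $W_I$. This is impossible, since these $P$ span $\mathbb R^Y$ and $I$ is active on a pair in $Y$.

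Thus $g(x)=g(x')$ for all $g\in W_I$. Let $\sigma\in\Gamma_i$ fix $x_i'$ and move $x_i$. As $W_I$ is $\Gamma_i$-invariant, $g(\sigma x)=g(\sigma x')=g(x')=g(x)$ for all $g\in W_I$. But $W_I$ restricts onto all functions on the fibre containing $x$ and $\sigma x$, a contradiction. □

LEMMA 5.3 *To every $\Gamma$-orbit of blocks belong disjoint sets $B,C\subseteq N$, $C\neq\emptyset$, and a $\Gamma_C$-invariant space $U$ of functions on $\mathbf X_C$, such that the following holds.*

(a) *The orbit consists of one block $J_y$ for each $y\in\mathbf X_B$, and $W_{J_y}=\delta_y\cdot U$.*

(b) *The sets $C$ of the different orbits partition $N$.*

(c) *$U$ contains the constants and the spaces $V_{\{j\}}$, $j\in C$.*

**Proof:** Let $J$ be a block, active on the $i$-fibre through $x$. Its stabilizer contains $\Gamma_i$ by Lemma 5.2. For $j\ne i$ it contains all elements of $\Gamma_j$ fixing $x_j$, by Lemma 5.1(c). Suppose that some element of the stabilizer moves $x_j$. By conjugation, the stabilizer then also contains all elements of $\Gamma_j$ fixing a certain second value. As $|\mathbf X_j|\ge3$, these two subgroups generate $\Gamma_j$.

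Let $B$ be the set of $j$ such that no element of the stabilizer moves $x_j$. Put $z=x_B$ and $R=N\setminus B$, so that $i\in R$. We have shown that the stabilizer of $J$ is $\{\sigma\in\Gamma;\ \sigma z=z\}$. So the blocks of the orbit can be indexed by $\mathbf X_B$, with $J_z=J$ and $\sigma J_y=J_{\sigma y}$.

Let $y\ne z$. Some element of $\Gamma_B$ fixes $y$ and moves $z$. By Lemma 5.1(c), $J$ is not active on $\{y\}\times\mathbf X_R$. The restriction of $W_J$ to this box is $\Gamma_R$-invariant and is spanned by one non-negative function. Hence it consists of constants. Decomposing each $f\in W_J$ into its average over $\Gamma_R$ and the remainder, we get
$$W_J=\overline W\oplus\delta_z\cdot U_0 .$$
Here $\overline W$ consists of the functions in $W_J$ depending only on the variables in $B$, and $U_0$ is a $\Gamma_R$-invariant space of zero-sum functions on $\mathbf X_R$. Since $J$ is active on an $i$-fibre, $U_0\ne0$.

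The space $\overline W$ is non-zero, as it contains the averages of the elements of $J$. It contains no non-zero function with sum zero. Otherwise the images of that function in the blocks $J_y$ would be $|\mathbf X_B|$ non-zero functions on $\mathbf X_B$, orthogonal to the constants and, by Lemma 5.1(a), to each other. So $\overline W$ is spanned by a unique function $w_z$ with sum 1 on $\mathbf X_B$. By symmetry, $W_{J_y}=\mathbb Rw_y\oplus\delta_y\cdot U_0$ with $\sigma w_y=w_{\sigma y}$.

We show that $w_z=\delta_z$. Let $y\ne z$. Some $\sigma$ exchanges $y$ and $z$, so $w_z(y)=w_y(z)=:\alpha$. Choose a product distribution $q$ on $\mathbf X_R$ and $v\in U_0$ with mean 1 under $q$. This is possible because product distributions span all functions. Let $p$ be a product distribution on $\mathbf X_B$, and let $\mathsf E$ denote the mean under $p\cdot q$. The functions
$$w_z-\frac{\mathsf Ew_z}{p(z)}\,\delta_zv\in W_{J_z},\qquad w_y-\frac{\mathsf Ew_y}{p(y)}\,\delta_yv\in W_{J_y}$$
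have mean zero. By Lemma 5.1(a),
$$\mathsf E(w_zw_y)-\alpha\,\mathsf Ew_y-\alpha\,\mathsf Ew_z=0 .$$
As $p\to\delta_z$, the left side tends to $-\alpha^2$. Hence $\alpha=0$ and $w_z=\delta_z$.

Write $U_0=\bigoplus_{A\in\mathcal A}V_A$, where $\mathcal A$ is a class of non-empty subsets of $R$. Put $C=\bigcup\mathcal A$ and $U=\mathbb R\oplus U_0$. This gives (a). If $j\in C$, then on every $j$-fibre some block of the orbit is active. If $j\notin C$, then none is. So (b) follows from Lemma 5.2.

Let $P$ be uniform. By Proposition 5.1(b), $T_P$ is the sum, over all orbits, of the spaces $V_{A\cup B'}$ with $A\in\mathcal A$ and $B'\subseteq B$. It contains every $V_{\{j\}}$ by Lemma 4.2(b), because $M$ contains the product distributions. So $\{j\}\in\mathcal A$ for some orbit, necessarily the one with $j\in C$. This proves (c). □

Following chain graph terminology, we call the sets $C$ *components*, and write $pa(C)$ for $B$ and $U_C$ for $U$. No acyclicity is claimed yet. Let $M_C$ be the log-linear model of all distributions $Q$ on $\mathbf X_C$ with $\log Q\in U_C$. For distributions on $\mathbf X_C$, the pairing $\langle\cdot,\cdot\rangle$ is a sum over $\mathbf X_C$.

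LEMMA 5.4 *Each $M_C$ has a rational estimator $\Psi_C$, and for all $P\in\Delta$*
$$\Phi(P)(x)=\prod_C\Psi_C\big(P_{C|pa(C)}(\cdot\,|\,x_{pa(C)})\big)(x_C).\tag{6}$$

**Proof:** By Lemma 5.3(a), $J_y=\{\delta_yk;\ k\in\mathcal H_C\}$. Here $\mathcal H_C\subset U_C$ is a $\Gamma_C$-invariant set of integer functions which has sum zero and does not depend on $y$. For a distribution $q$ on $\mathbf X_C$ put
$$\Psi_C(q)=\kappa_C\prod_{k\in\mathcal H_C}|\langle k,q\rangle|^{k}.$$
This is rational in $q$, and $\log\Psi_C(q)\in U_C$. For uniform $q$ it is $\Gamma_C$-invariant, hence constant, and we choose $\kappa_C>0$ so that it is the uniform distribution. By (3), formula (6) holds up to a factor independent of $P$. Evaluation at the uniform $P$ shows that this factor is 1.

Let $P$ be the product of $q$ and the uniform distribution on $\mathbf X_{N\setminus C}$. By (6), $\Phi(P)$ is the product of $\Psi_C(q)$ and the same uniform distribution. So $\hat q=\Psi_C(q)$ has sum 1 and lies in $M_C$. For $f\in U_C$, the function $\delta_y\cdot(f-\langle f,\hat q\rangle)$ lies in $E_{J_y}(\Phi(P))\subseteq T_{\Phi(P)}$. Lemma 4.2(c) gives $\langle f,q\rangle=\langle f,\hat q\rangle$. Hence, for every $Q\in M_C$,
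$$\langle\log Q,q\rangle=\langle\log Q,\hat q\rangle\le\langle\log\hat q,\hat q\rangle=\langle\log\hat q,q\rangle .\qquad\square$$

LEMMA 5.5 *If $V_A\subseteq U_C$, then $U_C$ contains all functions on $\mathbf X_A$. Consequently, $M_C$ is a factorization model over $C$.*

**Proof:** We may assume $A\neq\emptyset$. Let $U'$ consist of the functions in $U_C$ which depend only on $x_A$, and let $M'$ be the corresponding log-linear model on $\mathbf X_A$. By uniqueness of the maximizer, $\Psi_C$ maps $\Gamma_{C\setminus A}$-invariant distributions to $\Gamma_{C\setminus A}$-invariant distributions. So it induces a rational estimator $\Psi'$ of $M'$. Let $\mathcal H'$ be the set which Lemma 4.1 assigns to $M'$. We have $\log\Psi'(u)\in U'$ for all $u$, and the functions $1$ and $\log|\langle h,u\rangle|$, $h\in\mathcal H'$, are linearly independent. Therefore $\mathcal H'\subset U'$.

Take distinct $x,y\in\mathbf X_A$, and let $Y=\prod_{i\in A}Y_i$ be the smallest box containing them. Since $|Y_i|\le2<|\mathbf X_i|$, every function on $Y_i$ extends to a zero-sum function on $\mathbf X_i$. Hence every function on $Y$ extends to some $f\in V_A\subseteq U'$. The function $\gamma$ which counts the coordinates lying outside their sets $Y_i$ belongs to $U'$ by Lemma 5.3(c). Normalize $\exp(f-\tau\gamma)$ and let $\tau\to\infty$. This shows that the closure of $M'$ contains all distributions concentrated on $Y$.

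So (4), for the model $M'$, applies to $(1-\varepsilon)\delta_x+\varepsilon\delta_y$. As $\varepsilon\to0$, its left side is $\varepsilon\log\varepsilon+O(\varepsilon)$. Its right side is a constant plus $w(y)\,\varepsilon\log\varepsilon+O(\varepsilon)$, where
$$w=\sum\{h\in\mathcal H';\ h(x)=0\}\in U'.$$
Thus $w(y)=1$ for all $y\ne x$, while $w(x)=0$. So $\delta_x=1-w\in U'$ for every $x\in\mathbf X_A$. It follows that $M_C$ is defined by the single statement $(C,\{A;\ V_A\subseteq U_C\})$. □

### 5.3 CHARACTERIZATION OF BAYESIAN NETWORKS

THEOREM 5.1 *Suppose that $|\mathbf X_i|\ge3$ for every $i\in N$. A model is a Bayesian network model iff it contains all product distributions, is symmetric, and has a rational estimator.*

**Proof:** Every $M_D$ has the three properties. Conversely, let $M$ have them. By Lemmas 5.4 and 5.5, each $M_C$ is a factorization model with a rational estimator. By Theorem 4.1, $\Psi_C=F_{D(C)}$ for an acyclic directed graph $D(C)$ over $C$. Formula (6) becomes
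$$\Phi(P)=\prod_C\ \prod_{i\in C}P_{i\,|\,pa_{D(C)}(i)\,\cup\,pa(C)} .$$
This is a ratio of marginals which lies in $\Delta$ for every $P$. By Theorem 3.1, $\Phi=F_D$ for an acyclic directed graph $D$ over $N$. Hence $M=\Phi(\Delta)=M_D$. □

EXAMPLE 5.1 The bound three cannot be lowered. Let $N=\{1,2,3\}$ and $\mathbf X_1=\mathbf X_2=\{0,1\}$. Require that $P_{3|12}$ depend on $(x_1,x_2)$ only through the parity of $x_1+x_2$. This model is symmetric and contains all product distributions. Its estimator is $P^{12}$ times the conditional probability of $x_3$ given the parity. The denominator contains the probability of a parity class, which is not an entry of any marginal. By unique factorization, the estimator is not of the form $F_D$.

EXAMPLE 5.2 The condition on product distributions cannot be omitted. Let $N=\{1,2\}$ and $\mathbf X_1=\mathbf X_2=\mathbb Z_3$. Require that $x_1+x_2$ be independent of $x_1-x_2$. In these coordinates this is an independence model, so it has a rational estimator. It is symmetric because every permutation of $\mathbb Z_3$ has the form $a\mapsto\pm a+b$. It omits the product distributions in which $x_1$ is uniform and $x_2$ is nearly constant, so it is not a Bayesian network model.

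The other two conditions are needed as well. Staged tree models with context-specific independences have rational estimators (Duarte, Marigliano and Sturmfels 2021) and can contain all product distributions. The undirected four-cycle is symmetric and contains all product distributions.

## 6 CONCLUSIONS

Section 3 shows that the ratio of marginals written down in (Studený 1998) cannot be generalized, since normalization alone forces an acyclic directed graph. Section 4 shows that a chain graph model, or any other conditional independence model, loses its rational estimator as soon as it is not a Bayesian network model. Section 5 removes the assumption that the model is described by independences. It applies, for example, to the closure in $\Delta$ of any Bayesian network model with hidden variables, provided that the observed variables have at least three values. For such variables, Bayesian network models can be defined by three properties which do not mention a graph.

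Two problems remain open here: to classify the symmetric models with a rational estimator when binary variables are present, and to decide what becomes of Theorem 5.1 if the estimator may contain radicals.
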